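# The Price of Strong Growth under Per-Sample Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized models are often studied under the strong growth condition with constant $\rho$. Suppose that every sample loss is convex and $(\mathcal L_0,\mathcal L_1)$-smooth, and let $A=\mathcal L_1R$, where $R$ bounds the initial distance to a minimizer. The iteration bounds of Lobanov and Koloskova for clipped and normalized SGD then contain the term $\sqrt\rho\,A$, even with batches of size $B\ge\rho$. We determine how far this term can be reduced, up to factors polylogarithmic in the problem parameters, including the initial gap and $B$.

For $6\le\rho\le A^2$ and $B\ge\rho$, no constant tuning of these two methods reduces it. For arbitrary randomized methods that evaluate a fresh batch at one point per iteration, we prove the high-dimensional lower bound
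$$\sqrt{\mathcal L_0R^2/\varepsilon}+\min\{\rho^{1/6}A^{2/3},\,A\}.$$
We also give a method that attains this bound whenever $B\ge\rho$.

## 1 Introduction

Gradient clipping is commonly explained through $(L_0,L_1)$-smoothness, which lets the curvature grow with the gradient norm [1]. Interpolation is commonly modeled by the strong growth condition (SGC), which bounds the second moment of a stochastic gradient by $\rho\|\nabla f\|^2$ [2].

Lobanov and Koloskova [3] combined the two. For clipped SGD (ClipSGD) and normalized SGD (NSGD) with batches of size $O(\rho)$, they recovered the deterministic iteration bounds in the non-convex case. Their convex results impose smoothness on each sample loss, and there a factor $\sqrt\rho$ survives. For NSGD with initial gap $F_0$, they obtain
$$N=O\Big(\Big(\frac{\mathcal L_0R^2}{\varepsilon}+\sqrt\rho\,\mathcal L_1R\Big)\log\frac{F_0}{\varepsilon}\Big).\tag{1}$$
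They list this factor among the limitations of their work.

The factor comes from cancellation. Large sample gradients permit large curvature, and averaging can cancel the gradients while the curvatures add up. Larger batches do not remove this effect. We ask whether a better analysis or a better method can.

Write $A=\mathcal L_1R$. Our contributions, all up to polylogarithmic factors, are the following.

- (**Section 4.1**). For $6\le\rho\le A^2$, the term $\sqrt\rho\,A$ is necessary for ClipSGD and NSGD with every constant tuning and every $B\ge\rho$. Two losses in three dimensions suffice.
- (**Section 4.2**). In high dimension, every randomized method that evaluates a fresh batch at one point per iteration needs $\min\{\rho^{1/6}A^{2/3},A\}$ iterations just to divide the gap by four. This is our main result.
- (**Section 4.3**). For $B\ge\rho$, an accelerated method matches this bound. It rests on a local form of $(H_0,H_1)$-smoothness that follows from the assumptions of [3].

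## 2 Problem Setup

We minimize $f(x)=\mathbb E[f(x,\xi)]$ over $\mathbb R^d$. We assume that a minimizer $x^*$ exists, that $\|x^0-x^*\|\le R$, and that $f(x^0)-f^*\le F_0$.

### 2.1 Assumptions on the objective function

**Assumption 2.1** ([3, Assumption 4.5]). Almost every $f(\cdot,\xi)$ is convex and differentiable, and whenever $\|y-x\|\le1/\mathcal L_1$,
$$f(y,\xi)\le f(x,\xi)+\langle\nabla f(x,\xi),y-x\rangle+\frac{\mathcal L_0+\mathcal L_1\|\nabla f(x,\xi)\|}{2}\|y-x\|^2 .$$

### 2.2 Assumptions on the gradient oracle

**Assumption 2.2.** For all $x$, we have $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2$.

These are exactly the hypotheses of Theorems 4.6 and 4.7 in [3]. They imply that $x^*$ minimizes almost every sample loss.

At iteration $k$, a *method* holds a point $x^k$. It receives $f(x^k,\xi_i^k)$ and $\nabla f(x^k,\xi_i^k)$ for $B$ fresh independent samples. It then chooses $x^{k+1}$ as any measurable function of all past answers and of its own randomness. We impose no span condition and no bound on the iterates.

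Let $N^*$ be the least $N\ge1$ for which some method achieves $\mathbb P(f(x^N)-f^*\le\varepsilon)\ge2/3$ on every admissible problem in every dimension. The method may know all the parameters.

**Notation.** Put
$$A=\mathcal L_1R,\qquad \kappa=\frac{\mathcal L_0R^2}{\varepsilon},\qquad \bar\rho=\min\{\rho,A^2\},$$
$$\Lambda=\ln\big(e+\rho+A+\kappa+\kappa^{-1}+B+F_0/\varepsilon\big).$$
Throughout, $A\ge1$, $\kappa>0$ and $F_0\ge4\varepsilon$. The symbols $c_0,C_0$ denote positive absolute constants. The notation $\tilde O,\tilde\Theta$ hides powers of $\Lambda$.

## 3 Related works

**Clipping under per-sample smoothness** was analyzed for convex losses with a common minimizer by Gorbunov et al. [4], in a non-standard error metric. Adding the SGC, [3] bounded the optimality gap by observing that $f$ is $(\mathcal L_0,\sqrt\rho\,\mathcal L_1)$-smooth. *We show that the resulting factor $\sqrt\rho$ is real for ClipSGD and NSGD, but that this reduction loses information which other methods can use.*

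**Acceleration under generalized smoothness** offers two routes. Vankov et al. [5] need $\tilde O(\sqrt\kappa+(L_1R)^{2/3})$ iterations with exact gradients and a line search. With $L_1=\sqrt\rho\,\mathcal L_1$, the second term becomes $\rho^{1/3}A^{2/3}$. The exponent $2/3$ also governs ball-oracle acceleration [6]. Alternatively, one can bound the curvature by the gap. This is $(H_0,H_1)$-smoothness, for which an accelerated stochastic method is given in [7]. Its natural scale here is $\sqrt{H_1}R\asymp A$, and we do not claim that branch of our upper bound as new. *For $1\ll\rho\ll A^2$, the optimal rate lies below both $\rho^{1/3}A^{2/3}$ and $A$.*

**Lower bounds** for convex $(L_0,L_1)$-smooth problems were proved by Rudomanov et al. for finite sums, in terms of the number of summands [8], and for additive noise [9]. With exact gradients, the complexity in [9] is $\Theta(1+\sqrt\kappa+L_1R)$. That class allows an exponentially large initial gap. *Our instances have gap at most $4\varepsilon$, so they isolate the coefficient of the logarithm in (1) and its dependence on $\rho$.*

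We use several known devices: smoothed maxima of shifted coordinates [10, 11], random rotations [12], and a radial piece that neutralizes distant queries [13]. The damped accelerated step, with a separate count of high-curvature iterations, follows the second stage of the method in [9].

## 4 Iteration Complexity under Strong Growth

### 4.1 Clipped and normalized SGD

Let $g^k$ be the mini-batch gradient. Consider updates
$$x^{k+1}=x^k-S(\|g^k\|)\,\frac{g^k}{\|g^k\|},\tag{2}$$
with no move if $g^k=0$. Here $S>0$ is nondecreasing and $S(r)/r$ is nonincreasing. ClipSGD has $S(r)=\eta\min\{r,c\}$, and NSGD has $S(r)=\eta r/(r+\lambda)$.

> **Theorem 4.1 (ClipSGD and NSGD).** Let $B\ge\rho\ge6$. For every such $S$, there is a problem satisfying Assumptions 2.1 and 2.2, with $d\le3$ and at most two sample losses, on which the following holds with probability at least $0.9$:
> $$f(x^k)-f^*>\varepsilon\quad\text{whenever}\quad k+1\le c_0\,\sqrt{\bar\rho}\,A/\Lambda^{11}.$$

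The proof is in Appendix B.1. Short steps are slow, and longer steps make the iterates oscillate across a narrow valley.

**Comparison to the prior works.** The step sizes in [3] limit each move to $1/(\sqrt\rho\,\mathcal L_1)$. Theorem 4.1 shows that lifting this limit gains only polylogarithmic factors in the second term of (1) when $\rho\le A^2$.

### 4.2 Arbitrary methods

> **Theorem 4.2 (Lower bound).** Under Assumptions 2.1 and 2.2, for every $\rho\ge1$ and $B\ge1$,
> $$N^*\ge c_0\Big(\sqrt\kappa+\frac{\bar\rho^{1/6}A^{2/3}}{\Lambda^{3/2}}\Big).$$

The proof is in Appendix B.2. The hard function has $K$ stages that must be passed in order. Each stage hides a chain of $s\asymp\sqrt\rho$ directions. Up to logarithms, the minimizer lies at distance $sK^{3/2}/\mathcal L_1$. The number of iterations is therefore about $sK\approx s^{1/3}A^{2/3}$.

A chain alone has too much curvature for its slope. We repair this by adding a coordinate with a random sign. It makes each sample gradient large, at a cost of $s^2$ in the SGC. A method could exploit this coordinate to push a stage down and look past it. We therefore give each stage logarithmically many copies with independent signs. A fresh sample almost never pushes all of them down.

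### 4.3 A matching method

The curvature of $f$ near $x$ is controlled by $H(x)=\mathcal L_0+\mathcal L_1\mathbb E\|\nabla f(x,\xi)\|$.

> **Lemma 4.3 (Local gap bound).** Under Assumptions 2.1 and 2.2,
> $$H(x)\le2\mathcal L_0+2\mathcal L_1^2\Big(f(x)-\min_{\|u-x\|\le\sqrt\rho/\mathcal L_1}f(u)\Big).$$

The bracket is at most $\sqrt\rho\,\|\nabla f(x)\|/\mathcal L_1$, and it is at most $f(x)-f^*$. Up to constants, the lemma thus contains both reductions from Section 3. It says that high curvature guarantees a proportional decrease nearby. Our method finds that decrease in $\tilde O(\sqrt\rho)$ iterations.

> **Theorem 4.4 (Upper bound).** Under Assumptions 2.1 and 2.2, if $B\ge\rho$, then
> $$N^*\le C_0\Lambda^2\big(\sqrt\kappa+\bar\rho^{1/6}A^{2/3}\big).$$
> Consequently, $N^*=\tilde\Theta\big(\sqrt\kappa+\min\{\rho^{1/6}A^{2/3},A\}\big)$ for $B\ge\rho$.

Lemma 4.3 is proved in Appendix A.1, and Theorem 4.4 in Appendix C.

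**Comparison to the prior works.** Take $\kappa=1$, $F_0=4\varepsilon$, $\rho=A$ and $B$ of order $\rho$. ClipSGD and NSGD need about $A^{3/2}$ iterations, and both routes from Section 3 give $A$. The optimal count is $A^{5/6}$.

## 5 Discussion and Limitation

First, the proof of Theorem 4.2 uses fresh samples and a dimension polynomial in the parameters. It does not cover methods that query the same sample repeatedly. Second, we count iterations. We do not determine the optimal number of samples, or $N^*$ for $B\ll\rho$. Third, Theorem 4.1 concerns constant tunings. Finally, the matching method uses per-sample gradient norms and known parameters, and its guarantee is in probability. We have not optimized constants or logarithms.

## 6 Conclusion

In the convex setting of [3], with fresh batches of size $B\ge\rho$ and $6\le\rho\le A^2$, the term $\sqrt\rho\,A$ is unavoidable for ClipSGD and NSGD with constant tuning. Other methods can reduce it to $\rho^{1/6}A^{2/3}$ and no further, up to polylogarithmic factors.

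---

# APPENDIX

## A Auxiliary Results

Rescaling lengths and function values preserves $\rho$, $A$, $\kappa$, $F_0/\varepsilon$ and the class of updates (2). We choose these two units, and the origin, separately in each proof. We call a loss $(a,b)$-smooth if it satisfies Assumption 2.1 with $(\mathcal L_0,\mathcal L_1)=(a,b)$.

### A.1 Proof of Lemma 4.3

Take $\mathcal L_1=1$. Let $u$ minimize $f$ on the ball of radius $\sqrt\rho$ around $x$. The optimality condition gives
$$\langle\nabla f(u),x-u\rangle=\sqrt\rho\,\|\nabla f(u)\|.$$

Fix $\xi$, and write $g_x,g_u$ for the sample gradients at $x,u$. By convexity,
$$D_\xi(y):=f(y,\xi)-f(u,\xi)-\langle g_u,y-u\rangle\ge0 .$$
If $g_x\ne0$, Assumption 2.1 at $y=x-g_x/\|g_x\|$ yields
$$0\le D_\xi(y)\le D_\xi(x)-\|g_x\|+\|g_u\|+\tfrac12(\mathcal L_0+\|g_x\|).$$
Hence $\|g_x\|\le\mathcal L_0+2\|g_u\|+2D_\xi(x)$, which also holds if $g_x=0$. Now take expectations and use
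$$\mathbb E\|g_u\|\le\sqrt\rho\,\|\nabla f(u)\|,\qquad \mathbb ED_\xi(x)=f(x)-f(u)-\sqrt\rho\,\|\nabla f(u)\|.\qquad\square$$

### A.2 A smoothed maximum

Fix $\ell\in(0,1]$. Put $W=\ln(1+1/\ell)$ and $\varphi(u)=\ell(e^{u_+}-1-u_+)$. For $h\in\mathbb R^n$, define
$$\Phi(h)=\min_{t\ge0}\Big\{t+\sum_a\varphi(h_a-t)\Big\}.$$
This function is convex and nondecreasing in each coordinate. The minimizer $t(h)$ is the unique $t\ge0$ at which the weights $m_a=\varphi'(h_a-t)$ satisfy $\sum_am_a\le1$, with equality if $t>0$. It is nondecreasing in $h$. Since $m_a\le1$,
$$\max_ah_a-W\le t(h)\le\Phi(h)\le(\max_ah_a)_+ .\tag{3}$$
Call $a$ *active* if $h_a>t(h)$. Deleting inactive coordinates changes neither $t$, nor $\Phi$, nor the remaining weights.

Almost everywhere, $\varphi''(u+\delta)\le e^{|\delta|}(\ell+\varphi'(u))$. Using $t(h)$ as a trial value for $\Phi(h+\delta)$ therefore gives
$$\Phi(h+\delta)\le\Phi(h)+\langle m,\delta\rangle+\tfrac12e^{\|\delta\|_\infty}(\ell+\|m\|_\infty)\|\delta\|^2 .\tag{4}$$
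In particular, $\nabla\Phi=m$.

**Lemma A.1.** Let $\ell\le1/n$ and $h^+\in\mathbb R^n$. Let the random set $I$ contain each index independently with probability $1/2$. Suppose that a random vector $h\le h^+$ agrees with $h^+$ on $I$. Then
$$\mathbb E\|m(h)\|^2\le272\,\|\mathbb Em(h)\|^2 .$$

*Proof.* Write $m=m(h)$, $m^+=m(h^+)$ and $q=e^{t(h^+)-t(h)}\ge1$. The formula for $\varphi'$ gives
$$m_a\ge qm_a^+\ \ (a\in I),\qquad m_a\le q(m_a^++\ell)\ \ (\text{all }a).$$
Thus $\mathbb Em\ge m^+/2$ coordinatewise, and it suffices to prove $\mathbb E\|m\|^2\le68\|m^+\|^2$.

If $t(h^+)=0$, then $m\le m^+$ and we are done. Otherwise $\sum_am_a^+=1$, so $\|m^+\|\ge n^{-1/2}\ge\ell\sqrt n$. The variable $Y=\sum_{a\in I}m_a^+$ has mean $1/2$ and variance $\|m^+\|^2/4$, and $qY\le1$.

If $Y\ge1/4$, then $\|m\|\le8\|m^+\|$. By Chebyshev's inequality, the complementary event has probability at most $4\|m^+\|^2$. On that event we use $\|m\|\le1$. $\square$

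## B Missing Proofs for the Lower Bounds

### B.1 Proof of Theorem 4.1

Take $\mathcal L_1=60$, so that $R=A/60$. Put $\ell=\min\{1,\kappa\}/A^2$ and $\omega=2W+4=O(\Lambda)$. If $R<4\omega$, the claim is empty for small $c_0$. Otherwise let
$$s=\min\{\sqrt{\rho/6},\,R/(4\omega)\}\ge1,$$
and scale function values so that $\varepsilon=R/(4s)\ge\omega$. Then $\mathcal L_0=3600\kappa\varepsilon/A^2\ge12\varepsilon\ell$.

**Long steps: $S(\varepsilon)\ge\omega$.** Use the single loss $f(x)=\varepsilon\Phi(x,-x)$ on $\mathbb R$. At most one coordinate is active, so (4) shows that $f$ is $(12\varepsilon\ell,60)$-smooth. For $|x|\ge W+2$, we have $|f'(x)|=\varepsilon$ and $f(x)\ge2\varepsilon$. Start at $x^0=W+2$, where $f(x^0)=\varepsilon(2+\varphi(W))\le3\varepsilon$. The iterates alternate forever between $x^0$ and $x^0-S(\varepsilon)\le-(W+2)$.

From now on, $S(1)\le S(\varepsilon)<\omega$.

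**The valley.** For $b\in(0,1]$, let $\chi(0)=0$ and $\chi'(y)=\max\{-b,\min\{b,y\}\}$. With a uniform sign $\xi$, define
$$f(x,y,z;\xi)=\Phi\big(x/s+\chi(y)+\xi z\big).$$
The argument of $\Phi$ is convex. Its gradient is $1$-Lipschitz and has norm in $[1,\sqrt3]$. By (4), both losses are $(12\ell,60)$-smooth. The weight $m$ takes two equally likely nonnegative values, so
$$\mathbb E\|\nabla f(\cdot,\xi)\|^2\le3\,\mathbb Em^2\le6(\mathbb Em)^2=6s^2(\partial_xf)^2\le\rho\|\nabla f\|^2 .$$
The origin is a minimizer. Start at $(3s\varepsilon,b,0)$, which has norm at most $R$ and gap at most $4\varepsilon$.

In the region $\{x/s\ge2.5\varepsilon,\ |z|\le\varepsilon/2\}$, we have $f>\varepsilon$ by (3), and $m=1$ for both signs. The batch gradient there is $g^k=(1/s,\chi'(y^k),\bar\xi_k)$, where $\bar\xi_k$ is the mean sign. We analyze the process driven by this formula and show that it stays in the region for
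$$N=\lfloor s^2\varepsilon/(400\omega^{10})\rfloor$$
steps.

Put $\gamma(r)=S(r)/r$ and $\nu_k=(s^{-2}+\bar\xi_k^2)^{1/2}$. We have $B\ge s^2$ and $N\le A^2\le e^W$. By Hoeffding's inequality, with probability at least $0.99$,
$$\nu_-:=1/s\le\nu_k\le\omega/s=:\nu_+\qquad(k<N).\tag{5}$$

**Claim.** One can choose $b$ so that (5) implies $\gamma(\|g^k\|)\le2\omega^4$ for all $k<N$.

If $\gamma(1/s)\le2\omega^4$, any $b$ works. Otherwise, since $\gamma$ is continuous, choose $b\in(1/s,1]$ with $\gamma(b)=\omega$. From $S(b)\ge S(1/s)$ we get $b\ge2\omega^3/s$. Hence $\omega\nu_+\le a_0:=b/(2\omega)$.

Let $Y_\nu(a)=a\gamma(\sqrt{a^2+\nu^2})$. This function is nondecreasing in $a$ and nonincreasing in $\nu$, and $Y_{\omega\nu}(\omega a)\ge Y_\nu(a)$. One step maps $a=|y|$ to $|Y_{\nu_k}(\min\{a,b\})-a|$. Let
$$a_1=\max_{a\in[a_0,b]}\big(Y_{\nu_-}(a)-a\big),$$
attained at $a_*$. We show that $[a_0,a_1]$ is invariant for $\nu\in[\nu_-,\nu_+]$.

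*Case $a\in[a_0,b]$.* Here $\gamma(\sqrt{a^2+\nu^2})\ge\gamma(2b)\ge\omega/2\ge2$. Thus $a\le Y_\nu(a)-a\le a_1$. In particular, $a_1\ge b$.

*Case $a\in[b,a_1]$.* Here $Y_\nu(b)-a\le a_1$ and
$$Y_\nu(b)-a\ge Y_{\nu_+}(b)-Y_{\nu_-}(a_*)+a_* .$$
If $a_*\le b/\omega$, then $Y_{\nu_+}(b)\ge Y_{\nu_-}(a_*)$, so the right side is at least $a_0$. Otherwise $a_*>2a_0$, and we reach the same conclusion from
$$Y_{\nu_-}(a_*)\le Y_0(b)=\omega b,\qquad Y_{\nu_+}(b)\ge\frac{b\,S(b)}{b+\nu_+}\ge\omega b-a_0 .$$

Since $|y^0|=b$, it follows that $\|g^k\|\ge a_0$. Therefore $\gamma(\|g^k\|)\le S(b)/a_0=2\omega^2$, which proves the claim.

**Conclusion.** Under (5), the quantity $x/s$ decreases by at most $2\omega^4N/s^2\le\varepsilon/200$ in total.

Condition on all the $|\bar\xi_k|$, which determine all the multipliers $\gamma(\|g^k\|)$. The increments of $z$ are then independent and symmetric, with total variance at most $4\omega^{10}N/s^2\le\varepsilon/100$. By Kolmogorov's inequality, $|z|$ exceeds $\varepsilon/2$ with probability at most $0.04$.

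Finally, $N+1\ge sR/(1600\omega^{10})\ge c_0\sqrt{\bar\rho}A/\Lambda^{11}$. $\square$

### B.2 Proof of Theorem 4.2

#### The chain

For an integer $s\ge1$ and $x\in\mathbb R^s$, let
$$\psi(x)=\max_{p\ge0,\ \sum_ip_i=1}\Big\{\sum_{i=1}^sp_i\Big(\frac{x_i}{\sqrt s}-\frac{2i}s\Big)-\frac{\|p\|^2}{2s}\Big\}.$$
The maximizer $p$ is the projection of $(\sqrt s\,x_i-2i)_i$ onto the simplex, and $\nabla\psi=p/\sqrt s$. Thus $\psi$ is convex, its gradient is $1$-Lipschitz, and $1/s\le\|\nabla\psi\|\le1$.

Let $\psi_i\le\psi$ be the same maximum over $p$ supported on $\{1,\dots,i\}$. Call a coordinate *small* if its absolute value is at most $1/(2\sqrt s)$. We use two properties.

- **(C1)** If $x_i,\dots,x_s$ are small, then $\psi$ and $\psi_i$ have the same value and gradient at $x$, and $\psi(x)\ge-3$.
- **(C2)** If all coordinates are small, then $\psi(x)\le0$.

For (C1), every later entry of the vector being projected lies at least $1$ below the $i$-th entry, so it receives weight zero. The choice $p=e_i$ gives the lower bound. Property (C2) is immediate.

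#### The instance

Fix integers $K,P\ge1$. Put $D=W+4$ and $b_j=(2K+1-j)D$, and assume
$$R\ge2KDs\sqrt{KP}.\tag{6}$$
Choose $KP(s+1)$ orthonormal directions in $\mathbb R^d$. Assign $s+1$ of them to each pair $a=(j,l)$, where $j\le K$ is the *stage* and $l\le P$ is the *copy*. Denote the coordinates of $w\in\mathbb R^d$ along these directions by $(x_a,z_a)\in\mathbb R^s\times\mathbb R$.

Let the $\xi_a$ be independent uniform signs, and define
$$h_a=\psi(x_a)+b_j+\xi_az_a,\qquad h_0=3\|w\|-6R,\qquad f(w,\xi)=\Phi\big(h_0,(h_a)_a\big).$$
We also use a *noise-free version*, with $s=1$ and $\xi\equiv0$. In both versions, the gradients $\nabla h_a$ for $a\ne0$ are orthogonal and have norms in $[1,\sqrt2]$.

Every loss is convex and nonnegative. Let $w^*$ lie in the span of the chosen directions, with $x_a=-2KD\sqrt s\,(1,\dots,1)$ and $z_a=0$. By (6), $\|w^*\|\le R$. All pieces are nonpositive at $w^*$, so every loss vanishes there. We start at $w=0$, where (3) gives $f(0)\le2KD$.

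#### Smoothness

Write $m=(m_0,m')$. For an active $a\ne0$, we have $h_a(w)>0\ge h_a(w^*)$, so $\langle\nabla h_a,w-w^*\rangle\ge0$. If piece $0$ is active, then $\|w\|>2R$ and
$$\langle\nabla h_0,w-w^*\rangle\ge3(\|w\|-R)\ge\|w-w^*\|.$$
Hence $\langle\nabla f(w,\xi),w-w^*\rangle\ge m_0\|w-w^*\|$. This gives
$$m_0\le\|\nabla f(w,\xi)\|,\qquad\mathbb Em_0\le\|\nabla f(w)\|.\tag{7}$$
The contribution of piece $0$ to the gradient has norm $3m_0$. Subtracting it and using orthogonality, we obtain
$$\|m'\|\le4\|\nabla f(w,\xi)\|,\qquad\|\mathbb Em'\|\le4s\|\nabla f(w)\|.\tag{8}$$
The second inequality uses only the components $(\mathbb Em_a)\nabla\psi(x_a)$.

Consider a displacement $v$ with $\|v\|\le1/60$ and blocks $v_a$. The increments $\delta$ of the pieces satisfy $\|\delta\|_\infty\le1/20$ and $\|\delta\|^2\le11\|v\|^2$. Moreover, $\delta_a\le\langle\nabla h_a,v\rangle+\|v_a\|^2/2$. If piece $0$ is active, then also $\delta_0\le\langle\nabla h_0,v\rangle+\|v\|^2/2$. By (4),
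$$f(w+v,\xi)\le f(w,\xi)+\langle\nabla f(w,\xi),v\rangle+\tfrac12\big(12\ell+14\|m\|_\infty\big)\|v\|^2 .\tag{9}$$
By (7) and (8), every loss is $(12\ell,60)$-smooth.

#### Strong growth

The noise-free version has $\rho=1$. For the other version, assume $\ell\le1/(KP+1)$.

Apply Lemma A.1 with $h_a^+=\psi(x_a)+b_j+|z_a|$ and $h_0^+=h_0$. Put $a\in I$ when $\xi_az_a>0$. Use independent fair coins for index $0$ and for indices with $z_a=0$. Together with (7) and (8), the lemma gives
$$\mathbb E\|\nabla f(w,\xi)\|^2\le11\,\mathbb E\|m\|^2\le11\cdot272\cdot17\,s^2\|\nabla f(w)\|^2\le(226s)^2\|\nabla f(w)\|^2 .\tag{10}$$

#### One link per iteration

**Lemma B.1.** Suppose that $sKB\,2^{-P}\le1/20$, or that the instance is noise-free. For sufficiently large $d$ and any method, some choice of directions has the following property. With probability at least $0.9$, the first $sK$ points of the method all satisfy $f>KD/2$.

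*Proof.* Number these points $w^1,\dots,w^{sK}$, and write $k=(j-1)s+i$ with $1\le i\le s$. Define the truncated loss $f^{[k]}$ by deleting all stages after $j$ and replacing $\psi$ by $\psi_i$ in stage $j$.

This loss depends on $w$ only through $\|w\|$ and the coordinates along a set $U_k$ of directions. The set consists of all directions of earlier stages, together with the $z$-direction and the first $i$ chain directions of each copy in stage $j$. Put $U_0=\emptyset$.

We claim that $f(\cdot,\xi)$ and $f^{[k]}(\cdot,\xi)$ have the same value and gradient at $w$, and that this value exceeds $KD$, in each of two cases.

*Case 1: $\|w\|\ge6R$.* Every piece $a\neq0$, truncated or not, satisfies
$$h_a\le\sqrt2\,\|w-w^*\|\le h_0-W.$$
By (3), only piece $0$ is active. The value is at least $h_0-W>KD$.

*Case 2: all coordinates along chosen directions outside $U_{k-1}$ are small, and $\xi_az_a\ge0$ for some copy $a$ of stage $j$.* By (C1), truncation does not affect stage $j$, and $h_a\ge b_j-3$. By (3),
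$$t(h)\ge b_j-3-W=b_{j+1}+1>KD .$$
By (C2), all pieces of later stages are at most $b_{j+1}+1$, so they are inactive. This proves the claim.

Now draw the directions as a uniformly random orthonormal system. Simulate the method, answering its $k$-th query with $f^{[k]}$. In the simulation, $w^k$ depends on the directions only through $U_{k-1}$.

Conditionally on $U_{k-1}$, the past samples and the method's randomness, each remaining direction is uniform on the unit sphere of a subspace of dimension at least $d-KP(s+1)$. If $\|w^k\|<6R$, the corresponding coordinate has second moment at most $36R^2/(d-KP(s+1))$. Take $d$ polynomially large and apply Markov's inequality with a union bound. With probability at least $19/20$, all these coordinates are small at all such queries.

The signs of each sample are drawn after $w^k$ is chosen. The sign condition of Case 2 therefore fails with probability at most $2^{-P}$ per sample, and at most $1/20$ overall. In the noise-free version it never fails.

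Outside these two bad events, induction shows that the true run equals the simulated one. At each $w^k$, the claim applies to at least half of all $\xi$, so $f(w^k)>KD/2$. Averaging over the directions yields one fixed choice with the same probability bound. $\square$

With $\varepsilon=KD/2$, the initial gap is at most $4\varepsilon$. Lemma B.1 thus gives $N^*\ge sK$ whenever the instance is admissible.

#### Choice of parameters

*The second term.* Take $\mathcal L_1=60$ and
$$\ell=\frac{\min\{1,\kappa\}}{A^2},\qquad P=\lceil\log_2(20AB)\rceil,\qquad A'=\frac A{120D\sqrt P}.$$
Both $D$ and $P$ are $O(\Lambda)$. If $A'<1$, the required bound follows from $N^*\ge1$. Otherwise put
$$s=\max\big\{1,\lfloor\min\{\sqrt\rho/226,\,A'\}\rfloor\big\},\qquad K=\lfloor(A'/s)^{2/3}\rfloor .$$
Use the noise-free version if $\rho<226^2$.

Then (6) holds with $R=A/60$. Also $KP+1\le A^2\le1/\ell$ and $sK\le A$, so (10) and Lemma B.1 apply. Scale function values so that $\varepsilon=KD/2$, which gives $\mathcal L_0=3600\kappa\varepsilon/A^2\ge12\ell$. The instance is admissible, and
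$$N^*\ge sK\ge\tfrac12s^{1/3}(A')^{2/3}\ge c_0\,\bar\rho^{1/6}A^{2/3}/\Lambda^{3/2}.$$

*The first term.* This bound is classical [10], and the same instance proves it with gap $4\varepsilon$. We may assume $\kappa\ge1000$. Use the noise-free version with $P=\ell=1$ and $K=\lfloor\sqrt{\kappa/1000}\rfloor$. Choose units with $R=2DK^{3/2}$ and $\varepsilon=KD/2$. Then $\mathcal L_0=\kappa/(8DK^2)\ge26$.

By (9), the function $13\|w\|^2-f(w)$ is locally convex, hence convex. Thus Assumption 2.1 holds for every $\mathcal L_1$, and $N^*\ge K$. $\square$

## C Missing Proofs for the Upper Bound

Take $\mathcal L_1=1$ and $f^*=0$, so that $R=A$. Write $r=\sqrt\rho$, and let $\mathbb B(o,r)$ be the closed ball of radius $r$ around $o$. Averaging Assumption 2.1 gives
$$f(y+v)\le f(y)+\langle\nabla f(y),v\rangle+\tfrac12H(y)\|v\|^2\qquad(\|v\|\le1).\tag{11}$$
We also have $\|\nabla f(y)\|\le H(y)$.

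### C.1 Estimators and one-step bounds

At a point $y$, the method computes two estimates from separate fresh samples.

**Curvature.** The variable $\mathcal L_0+\|\nabla f(y,\xi)\|$ has mean $H(y)$ and variance at most $\rho H(y)^2$. Its average over $16$ batches is within $H(y)/2$ of the mean with probability at least $3/4$. Let $\hat H(y)$ be four times the median of $O(\log(1/\alpha))$ such averages. With probability at least $1-\alpha$,
$$2H(y)\le\hat H(y)\le6H(y).\tag{12}$$
We first analyze an *ideal run*, in which each estimate is truncated to this interval. The real run agrees with it until an estimate violates (12).

**Gradient.** Let $g$ be the average over $100$ batches. It is unbiased, and $\mathbb E\|g-\nabla f(y)\|^2\le\|\nabla f(y)\|^2/100$.

For $M\ge2H(y)$, let $\operatorname{clip}_M$ be the projection onto $\mathbb B(0,M)$. Put
$$a=\nabla f(y)/M,\qquad \zeta=g/M-a,\qquad \bar\zeta=\operatorname{clip}_M(g)/M-a.$$
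Then $\|a\|\le1/2$, and
$$\|\bar\zeta\|\le\min\{\|\zeta\|,\tfrac32\},\qquad\|\bar\zeta-\zeta\|\le(\|\zeta\|-\tfrac12)_+\le\tfrac12\|\zeta\|^2,\qquad\mathbb E\|\zeta\|^2\le\tfrac{\|a\|^2}{100}.\tag{13}$$

**Lemma C.1.** Let $\theta,\tau\in(0,1]$, $\mu>0$ and $y=(1-\theta)x+\theta v$. For arbitrary vectors $x',q,u$, put
$$x^+=(1-\tau)x+\tau x',\qquad v^+=v-\tau\theta q/\mu,\qquad E(x,v)=f(x)+\tfrac\mu2\|v-u\|^2 .$$
Then $E(x^+,v^+)\le E(x,v)-\tau\theta(f(x)-f(u))+\tau Q$, where
$$Q=f(x')-f(y)-\theta\langle q-\nabla f(y),v-u\rangle+\frac{\tau\theta^2}{2\mu}\|q\|^2 .$$

*Proof.* Convexity gives $f(x^+)\le(1-\tau)f(x)+\tau f(x')$ and
$$f(y)-\theta\langle\nabla f(y),v-u\rangle\le f((1-\theta)x+\theta u)\le f(x)-\theta(f(x)-f(u)).$$
Combine these with the expansion of $\|v^+-u\|^2$. $\square$

### C.2 Descent from a point of high curvature

> **Algorithm 1: $\mathrm{Descend}(o,L)$.** Set $\theta=1/r$, $\beta=50+4\ln r$, $\sigma=L/(48\beta)$ and $x=v=o$. Repeat $J=\lceil1344\,r\beta\rceil$ times:
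> 1. Set $y=(1-\theta)x+\theta v$, $M=\max\{\hat H(y),\sigma\}$ and $\tau=\sigma/M$.
> 2. Draw $g$ at $y$, and set $q=\operatorname{clip}_M(g)$.
> 3. Set $x\leftarrow(1-\tau)x+\tau(y-q/M)$.
> 4. Replace $v$ by the projection of $v-q/(4\theta M)$ onto $\mathbb B(o,r)$.
>
> Return $x$.

**Lemma C.2.** If $24\mathcal L_0\le L\le6H(o)$, then the output of the ideal run satisfies $\mathbb Ef(x)\le f(o)-L/96$.

*Proof.* Let $u$ minimize $f$ on $\mathbb B(o,r)$. Put $\Delta=f(o)-f(u)$, and let $\delta=f(x)-f(u)$ be the current gap. Lemma 4.3 gives $\Delta\ge L/24\ge\mathcal L_0$. Hence $\Delta\ge2\beta\sigma$.

*Curvature along the run.* Since $\|q/M\|\le1=\theta r$, induction shows that $x,y\in\mathbb B(o,2r)$. By convexity, $f\ge f(u)-2\Delta$ on $\mathbb B(o,3r)$. Lemma 4.3 therefore gives, for $p\in\mathbb B(o,2r)$,
$$H(p)\le2\Gamma(p),\qquad\Gamma(p):=f(p)-f(u)+3\Delta .$$
By (11), a move of length at most $1$ within this ball multiplies $\Gamma$ by at most $4$.

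Suppose $\delta\ge\Delta/2$. The point $y'=(1-\theta)x+\theta u$ satisfies $\Gamma(y')\le7\delta$ and $\|y-y'\|\le2$. Hence $H(y)\le224\delta$. Since also $\sigma\le\delta$, we obtain
$$M\le1344\,\delta\qquad\text{whenever }\delta\ge\Delta/2.\tag{14}$$

*One step.* Condition on the past and on $M$. Apply Lemma C.1 with $\mu=4\sigma\theta^2$ and $x'=y-q/M$. The projection in step 4 only decreases $\|v-u\|$. By (11) and $H(y)\le M/2$,
$$\tau Q\le\sigma\big(X-\tfrac58\|a\|^2\big),\qquad X=-\langle\bar\zeta,\theta(v-u)+a/4\rangle+\tfrac38\|\bar\zeta\|^2 .$$
Here $\|\theta(v-u)+a/4\|\le17/8$. By (13), we get $|X|\le3\|\bar\zeta\|\le9/2$ and $\mathbb EX\le2\,\mathbb E\|\zeta\|^2$. On this range $e^X\le1+X+5X^2$, so
$$\mathbb Ee^X\le1+47\,\mathbb E\|\zeta\|^2\le e^{5\|a\|^2/8}.$$
Consequently, $Z=\exp\big((\delta+\frac\mu2\|v-u\|^2)/\sigma\big)$ satisfies the conditional bound
$$\mathbb EZ^+\le Z\,e^{-\tau\theta\delta/\sigma}.$$

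*Summation.* If $\delta\ge\Delta/2$, the right side is at most $Ze^{-\theta/1344}$ by (14). Otherwise it is at most $e^{\Delta/(2\sigma)+8}$, because $\frac\mu2\|v-u\|^2\le8\sigma$. Initially $Z\le e^{\Delta/\sigma+2}$. Hence
$$\mathbb EZ_J\le e^{\Delta/\sigma+2-\beta}+Je^{\Delta/(2\sigma)+8}\le e^{\Delta/\sigma-\beta}(e^2+Je^8)\le e^{\Delta/\sigma-\beta/2}.$$
The last step uses $e^{\beta/2}=e^{25}r^2$ and $J\le1345\cdot54\,r^2$. By Jensen's inequality, $\mathbb E\delta_J\le\Delta-\sigma\beta/2=\Delta-L/96$. $\square$

### C.3 Proof of Theorem 4.4

Let $T=\sqrt\kappa+\bar\rho^{1/6}A^{2/3}>1$.

> **Algorithm 2.** Set $\theta=1/(300T)$, $\mu=2F_0/R^2$ and $x=v=x^0$. While $\mu>\varepsilon/(10R^2)$:
> 1. Set $y=(1-\theta)x+\theta v$, $\sigma=\mu/(50\theta^2)$ and $L=\hat H(y)$. Draw $g$ at $y$.
> 2. If $L\le\sigma$ (*flat step*), first set $\mu\leftarrow(1-\theta)\mu$. Then set $x\leftarrow y-\operatorname{clip}_\sigma(g)/\sigma$ and $v\leftarrow v-\theta g/\mu$.
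> 3. Otherwise (*steep step*), put $\tau=\sigma/L$. Set $x\leftarrow(1-\tau)x+\tau\,\mathrm{Descend}(y,L)$ and $v\leftarrow v-\tau\theta g/\mu$.
>
> Return $x$.

In the ideal run, consider the nonnegative potential $V=f(x)/\mu+\frac12\|v-x^*\|^2$. Initially $V\le R^2$. We apply Lemma C.1 with $u=x^*$ and $q=g$, conditioning on the past and on $L$. The inner product in $Q$ has mean zero.

**Flat step.** Use $\tau=1$ and the updated value $\mu^+=(1-\theta)\mu$. By (11) and (13) with $M=\sigma$,
$$\mathbb Ef(x^+)-f(y)\le\frac\sigma2\big(\mathbb E\|\bar\zeta\|^2-\|a\|^2\big)\le-0.49\,\frac{\|\nabla f(y)\|^2}\sigma .$$
The last term of $Q$ has mean at most $0.03\|\nabla f(y)\|^2/\sigma$, so $\mathbb EQ\le0$. Dividing the inequality of Lemma C.1 by $\mu^+$ gives $\mathbb EV^+\le V$.

**Steep step.** Here $L>\sigma\ge\mathcal L_0/(500\kappa\theta^2)\ge24\mathcal L_0$, so Lemma C.2 applies. Since $\|\nabla f(y)\|\le L/2$,
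$$\mathbb EQ\le-\frac L{96}+\frac{1.01L}{400}\le-\frac L{130}.$$
Therefore
$$\mathbb EV^+\le V-\frac\sigma{130\mu}=V-\frac1{6500\,\theta^2}\le V-13T^2 .$$

**Counting.** There are at most $\lceil300T\ln(20F_0/\varepsilon)\rceil$ flat steps. The expected number of steep steps is at most $A^2/(13T^2)$. The ideal run thus terminates almost surely. With probability at least $12/13$, it has fewer than $A^2/T^2$ steep steps.

If $\rho\ge A^2$, then $T>A$, and on this event there are no steep steps. If $\rho<A^2$, then $T^3\ge rA^2$, so the steep steps contain $O(r\beta A^2/T^2)=O(T\Lambda)$ inner steps in total. In either case, the run computes $O(T\Lambda)$ estimates.

Stop the real run if it exceeds this budget, and take $\alpha$ of order $1/(T\Lambda)$. Then all its estimates satisfy (12) with probability at least $0.9$. Each estimate costs $O(\Lambda)$ iterations, for a total of $O(T\Lambda^2)$.

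**Accuracy.** At the end of the ideal run, optional stopping gives $\mathbb EV\le R^2$. Also $f(x)\le\mu V\le\varepsilon V/(10R^2)$. By Markov's inequality, $f(x)\le\varepsilon$ with probability at least $0.9$.

The real run therefore succeeds within its budget with probability at least $1-\frac1{13}-\frac1{10}-\frac1{10}>\frac23$. $\square$
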